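# How much of the affine gap can a compact formulation close in choice network revenue management?

Claude

*Autonomous unpublished manuscript*

## Abstract

The choice deterministic linear program ($CDLP$) and the affine relaxation ($AF$) are standard upper bounds in choice network revenue management. The second is tighter, but its separation problem is NP-hard under the multinomial logit (MNL) model. Kunnumkal and Talluri introduced a compact weak affine relaxation that closes about 70% of the gap between the two in their experiments. We ask what fraction can be guaranteed when demand is stationary and capacities grow in proportion to the horizon.

We first show that, for any choice model, the gap converges exponentially fast to a constant. For MNL segments with disjoint consideration sets, the fraction of this constant that can be closed is governed by the spill rate $p$, the smallest share of displaced demand that is lost when a resource closes. With one segment, the weak affine relaxation closes at least a fraction $p$, and this is tight. With many segments, a modified formulation closes at least $p(1-\eta)$, where $\eta$ bounds the probability of selling a given resource in one period. Up to any fixed additive error, these gains are attained by a linear program whose size does not depend on the horizon. Assuming the Unique Games Conjecture and P $\neq$ NP, no polynomial-time bound between $AF$ and $CDLP$ guarantees a fraction $p+\epsilon$ with many segments, even when $\eta$ is arbitrarily small.

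## 1 Introduction

In network revenue management a firm decides, period by period, which products to offer from a fixed stock of resources. The dynamic program is too large to solve, so one works with upper bounds on its value. The simplest is $CDLP$, which values each resource at a static bid price. The affine relaxation lets the bid prices change over time and gives a tighter bound.

Kunnumkal and Talluri [8] show that separating the constraints of $AF$ is NP-hard for a single MNL segment. They then construct compact linear programs whose values lie between the two bounds: the weak affine relaxation $wAR$ and its multi-segment version $swAR$. They evaluate these by the fraction of the gap $V^{CDLP}-V^{AF}$ that they close. The evidence is numerical, and it leaves open whether any positive fraction is guaranteed.

Their tables suggest how to pose the question. In Table 4 of [8], at load factor 1.0, capacities and horizon shrink together until $V^{CDLP}$ has fallen from 6,357 to 1,280. Along the way, the weak affine relaxation improves on $CDLP$ by 116, 116, 114, 113 and 118, and $AF$ improves on it by 152, 149, 144, 140 and 145. The absolute gaps hardly move. We prove that such gaps have limits, and we compare the limits.

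Demand is stationary throughout. Our contributions are as follows.

1. For any choice model, the gaps between $CDLP$ and a class of relaxations that includes $AF$ converge exponentially fast under fluid scaling. No nondegeneracy assumption is needed. The limits depend on the capacities only through the optimal $CDLP$ bid prices. To obtain the limiting gain within $\epsilon$, only the last $O(\log(1/\epsilon))$ periods need to be modeled individually (Proposition 1).

2. For a single MNL segment on any network, $wAR$ closes at least a fraction $p$ of the limiting gap, where $p$ is the spill rate defined in §3.1. A three-product example attains this fraction (Proposition 3 and Example 1).

3. For several MNL segments with disjoint consideration sets, $swAR$ can close an arbitrarily small fraction, even when $p=1$ (Example 2). Replacing one of its averages by a maximum restores a guarantee of $p(1-\eta)/(1-p\eta)$, where $\eta$ is the largest one-period sale probability of a resource (Proposition 3).

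4. In the multi-segment setting, assuming the Unique Games Conjecture and P $\ne$ NP, no polynomial-time bound between $AF$ and $CDLP$ guarantees a fraction $p+\epsilon$ (Proposition 4). So $p$ is the exact threshold as the time periods become fine.

We review earlier work in §2 and set up the model in §3. The limit theorem is in §4, the guarantees are in §5, and the hardness result is in §6.

## 2 Literature review

$CDLP$ is due to Gallego, Iyengar, Phillips, and Dubey [3] and Liu and van Ryzin [10]. Gallego, Ratliff, and Shebalov [4] give its compact form for MNL segments with disjoint consideration sets. The affine relaxation was introduced by Adelman [1] for independent demands and by Zhang and Adelman [18] for choice models. Tong and Topaloglu [14] and Vossen and Zhang [16] show that it has a compact form under independent demands, and [16] gives the reduced form for choice models that we use.

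Besides [8], two papers are closest to ours. Kunnumkal and Talluri [9] prove that $V^{CDLP}\le(1+1/\min_i r_i)V^{AF}$, where the $r_i$ are the capacities. Hence the gap stays bounded under fluid scaling. Their inequality does not show that the gap converges, and it does not distinguish among the bounds inside the gap. Vossen and Zhang [17] solve the affine relaxation by aggregating periods and disaggregating them as needed, with large savings in computation. The idea of aggregating periods is theirs. We add an a priori bound, independent of the horizon, on the number of periods needed to obtain the limiting gain. To our knowledge, neither the limit theorem nor a guarantee on the fraction closed by a weak affine relaxation has appeared before.

Two of our tools are borrowed. The conversion of MNL sales rates into nested offer sets appears in Topaloglu [15] and in [4]. The set system in §6.1 adapts the subcube test of Bansal and Khot [2], in the form used by Svensson [13].

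## 3 Problem formulation

Let $\mathcal I$ be the set of resources and $\mathcal J$ the set of products. Product $j$ has fare $f_j\ge0$ and uses one unit of each resource in a nonempty set $\mathcal I_j$. The set $\mathcal J_i$ of products using resource $i$ is also nonempty. For an offer set $S$, let $\mathcal I_S=\bigcup_{j\in S}\mathcal I_j$. There are $\tau$ periods, and the capacity vector is $r$. Vector inequalities are componentwise, $|v|$ is the $\ell_1$ norm of a vector, and $\mathbf 1$ is the vector of ones.

### 3.1 Demand model

We describe an offer set by the triple $z(S)=(y(S),a(S),o(S))$. Here $y(S)$ is the expected revenue in one period and $a_i(S)$ is the expected consumption of resource $i$. The indicator $o_i(S)=\mathbb 1_{[i\in\mathcal I_S]}$ records whether $i$ is open. For any choice model, $0\le a(S)\le o(S)$ and $z(\emptyset)=0$. Section 4 needs nothing more.

In §5 and §6, a customer of segment $l$ arrives with probability $\lambda_l>0$, where $\sum_l\lambda_l\le1$. The consideration sets $\mathcal C_l$ partition $\mathcal J$. The customer buys $j\in S\cap\mathcal C_l$ with probability $w_j/(1+w(S\cap\mathcal C_l))$, where $w_j>0$ and $w(A)=\sum_{j\in A}w_j$. Define

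$$
p=\min_{i,l:\ \mathcal J_i\cap\mathcal C_l\ne\emptyset}\ \frac1{1+w(\mathcal C_l\setminus\mathcal J_i)},
\qquad
\eta=\max_i\sum_l\lambda_l\frac{w(\mathcal C_l\cap\mathcal J_i)}{1+w(\mathcal C_l\cap\mathcal J_i)}.
$$

Suppose all products are offered and resource $i$ is then closed. Of the segment-$l$ demand that is displaced, a share $1/(1+w(\mathcal C_l\setminus\mathcal J_i))$ is lost and the rest is recaptured. We therefore call $p$ the *spill rate*. It is at least the smallest no-purchase probability of any segment.

The number $\eta$ is the largest probability of selling a given resource in one period. It is less than $\sum_l\lambda_l$, so it is small when periods are fine.

### 3.2 Approximations and upper bounds

Let $\mathcal Q$ be the convex hull of the pairs $(y(S),a(S))$. Then

$$V^{CDLP}=\max\{\tau y:\ (y,a)\in\mathcal Q,\ \tau a\le r\}.$$

We call a polytope $\mathcal P$ of triples $z=(y,a,o)$ a *relaxation* if it contains every $z(S)$, and each of its points satisfies $(y,a)\in\mathcal Q$ and $a\le o\le\mathbf 1$. Its bound is

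$$
V^{\mathcal P}=\max\Big\{\sum_{t=1}^\tau y_t:\ z_t\in\mathcal P,\ \ \sum_{k<t}a_k+o_t\le r\ \ \forall t\Big\}.\tag{1}
$$

The smallest relaxation is $\mathcal P^{AF}=\operatorname{conv}\{z(S)\}$. For this polytope, (1) is the reduced form of the affine relaxation ([16]; it is $dRAF$ in [8, §4.2]). For integer $r$, its value $V^{AF}$ bounds the optimal expected revenue from above. Every relaxation satisfies $V^{AF}\le V^{\mathcal P}\le V^{CDLP}$. We show in §5.1 that $wAR$ and $swAR$ have the form (1).

### 3.3 Fluid scaling

We set $r=\tau b$ for a fixed vector $b>0$ and let $\tau$ grow. Put $\alpha=\min_ib_i$. We assume $\alpha<1$, since otherwise all gaps are zero. For bid prices $\pi\ge0$, let

$$\rho(\pi)=\max_S\{y(S)-\pi\cdot a(S)\}\ge0 .$$

By duality, $V^{CDLP}=\tau y^*$, where $y^*=\min_{\pi\ge0}\{\pi\cdot b+\rho(\pi)\}$. Write

$$
\sigma(\pi)=\pi\cdot b+\rho(\pi)-y^*,\qquad \Pi^*=\{\pi\ge0:\sigma(\pi)=0\},\qquad M=\max_{\pi\in\Pi^*}|\pi|\le y^*/\alpha .
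$$

Thus $\Pi^*$ is the set of optimal $CDLP$ bid prices. The function $\sigma$ is a maximum of finitely many affine functions. Hoffman's error bound [5] therefore gives a constant $H\ge1$, independent of $\tau$, with

$$
\min_{\pi^*\in\Pi^*}|\pi-\pi^*|\le H\sigma(\pi)\qquad\forall\pi\ge0.\tag{2}
$$

## 4 The gap under fluid scaling

In this section we fix a relaxation $\mathcal P$ and omit it from the notation where possible. We number periods backward, so that $s=1$ is the last one.

### 4.1 An end-of-horizon problem

An *$n$-period plan* consists of points $z_1,\dots,z_n\in\mathcal P$ and vectors $c_0,\dots,c_n\ge0$ with

$$
c_s=c_{s-1}+a_s,\qquad o_s-a_s\le c_{s-1}\qquad(s=1,\dots,n).\tag{3}
$$

The vector $c_s$ is the expected capacity with $s$ periods to go, and $c_0$ is what is left unsold. The inequality in (3) is the same as $o_s\le c_s$.

At bid prices $\pi$, using $z$ for one period loses $\Delta(z)=\rho(\pi)-y+\pi\cdot a\ge0$. Define

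$$
K_n(\pi)=\min\Big\{\pi\cdot c_0+\sum_{s=1}^n\Delta(z_s):\ (c,z)\text{ is an $n$-period plan}\Big\}.\tag{4}
$$

This problem weighs unsold capacity against the loss from closing products. It involves neither $r$ nor $\tau$.

To obtain its dual, substitute $c_{s-1}=c_0+\sum_{k<s}a_k$ and attach multipliers $\gamma_s\ge0$ to the inequalities in (3). With $D_s=\sum_{k=s}^n\gamma_k$, linear programming duality gives

$$
K_n(\pi)=\max\Big\{\sum_{s=1}^ng(\gamma_s,D_s):\ \gamma\ge0,\ D_1\le\pi\Big\},\qquad
g(\gamma,D)=\min_{z\in\mathcal P}\{\Delta(z)+\gamma\cdot o-D\cdot a\}.\tag{5}
$$

**Lemma 1.** *For all $n\ge1$ and $\pi,\pi'\ge0$:*

*(i) $0\le K_n(\pi)\le K_{n+1}(\pi)\le|\pi|$, so $K(\pi)=\lim_nK_n(\pi)$ exists.*

*(ii) $|K_n(\pi)-K_n(\pi')|\le(n+1)|\pi-\pi'|$.*

*(iii) $K(\pi)\le K_n(\pi)+(1-\alpha)^n|\pi|+\sigma(\pi)/\alpha$.*

*Proof*

(i) All terms of (4) are nonnegative, and dropping period $n+1$ from a plan leaves a plan. Taking $c_0=\mathbf 1$ and repeating a point with $\Delta=0$ costs $|\pi|$.

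(ii) Since $o_s-a_s\le\mathbf 1$, we may restrict (4) to plans with $c_0\le\mathbf 1$. Then $\pi\cdot c_0$ is 1-Lipschitz in $\pi$. So is each term $\Delta(z_s)=\max_S\{y(S)-y_s-\pi\cdot(a(S)-a_s)\}$.

(iii) Take an optimal solution of (5) with $N$ periods. Deleting period $s$ leaves $D_k$ unchanged for $k>s$ and does not increase it for $k<s$. As $g$ is nonincreasing in $D$, no other term decreases. By repeatedly deleting negative terms, we reach a feasible sequence whose terms are all nonnegative and sum to at least $K_N(\pi)$. If it has at most $n$ periods, then $K_N(\pi)\le K_n(\pi)$. Suppose it has more.

Choose $z^*=(y^*,a^*,o^*)\in\mathcal P$ with $a^*\le b$. Since $0\le D_s\le\pi$,

$$
\Delta(z^*)-D_s\cdot a^*=\sigma(\pi)-\pi\cdot(b-a^*)-D_s\cdot a^*\le\sigma(\pi)-D_s\cdot b .
$$

Evaluating the minimum in (5) at $z^*$ gives $0\le g(\gamma_s,D_s)\le\sigma(\pi)-\alpha|D_s|+|\gamma_s|$. Because $|\gamma_s|=|D_s|-|D_{s+1}|$, this says that $|D_{s+1}|\le(1-\alpha)|D_s|+\sigma(\pi)$. Therefore

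$$|D_{n+1}|\le(1-\alpha)^n|\pi|+\sigma(\pi)/\alpha .$$

Evaluating the minimum at a point with $\Delta=0$ gives $g(\gamma_s,D_s)\le|\gamma_s|$. So the terms with $s>n$ sum to at most $|D_{n+1}|$. Deleting them does not decrease the first $n$ terms, which thus sum to at most $K_n(\pi)$. Hence $K_N(\pi)\le K_n(\pi)+|D_{n+1}|$, and (iii) follows by letting $N\to\infty$. □

### 4.2 Convergence and aggregation

For $1\le n\le\tau$, consider the program that keeps the last $n$ periods and merges the rest into one $CDLP$ block:

$$
\begin{aligned}
V_n^{\mathcal P}=\max\quad&(\tau-n)\bar y+\sum_{s=1}^ny_s\\
\text{s.t.}\quad&(\tau-n)\bar a+c_n\le\tau b,\\
&(\bar y,\bar a)\in\mathcal Q,\quad(c,z)\text{ is an $n$-period plan}.
\end{aligned}\tag{6}
$$

For $n=\tau$ this is (1) with the periods renumbered. Define

$$G^{\mathcal P}=\max_{\pi\in\Pi^*}K(\pi).$$

The maximum is attained, because Lemma 1 shows that the continuous functions $K_n$ converge to $K$ uniformly on $\Pi^*$.

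**Proposition 1.** *For every stationary choice model, every relaxation $\mathcal P$ and all $1\le n\le\tau$,*

$$G^{\mathcal P}-M(1-\alpha)^n\ \le\ V^{CDLP}-V_n^{\mathcal P}\ \le\ V^{CDLP}-V^{\mathcal P}.$$

*If $\tau\ge(n+2)H+1/\alpha$, then also*

$$V^{CDLP}-V^{\mathcal P}\le G^{\mathcal P}+M(1-\alpha)^n .$$

*In particular, $V^{CDLP}-V^{\mathcal P}$ converges to $G^{\mathcal P}$ exponentially fast in $\tau$.*

*Proof*

Dualize the capacity constraint of (6) with multipliers $\pi\ge0$. Since $c_n=c_0+\sum_sa_s$, we get $V_n^{\mathcal P}=\min_{\pi\ge0}\{\tau\pi\cdot b+\tau\rho(\pi)-K_n(\pi)\}$. Equivalently,

$$
V^{CDLP}-V_n^{\mathcal P}=\max_{\pi\ge0}\{K_n(\pi)-\tau\sigma(\pi)\}.\tag{7}
$$

Restricting $\pi$ to $\Pi^*$ and applying Lemma 1(iii) gives the first inequality. The second follows from $K_n\le K_\tau$.

For the third, take any $\pi\ge0$ and a nearest point $\pi^*\in\Pi^*$. By (2), $|\pi|\le M+H\sigma(\pi)$. Lemma 1 then gives

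$$
\begin{aligned}
K_\tau(\pi)&\le K_n(\pi^*)+(n+1)H\sigma(\pi)+(1-\alpha)^n\big(M+H\sigma(\pi)\big)+\sigma(\pi)/\alpha\\
&\le G^{\mathcal P}+M(1-\alpha)^n+\tau\sigma(\pi).
\end{aligned}
$$

Now apply (7) with $\tau$ in place of $n$. The last claim follows by taking $n=\lfloor(\tau-1/\alpha)/H\rfloor-2$. □

The constants $M$, $\alpha$ and $H$ do not depend on $\mathcal P$. The limit depends on $b$ only through $\Pi^*$, so it takes finitely many values as the load varies. Also, $V_n^{\mathcal P}$ is itself a valid upper bound, and it is within $\epsilon$ of achieving the limiting gain once $n\ge\alpha^{-1}\ln(M/\epsilon)$.

### 4.3 A single resource

With one resource, the limit for $AF$ is the loss incurred on the last unit. Let $v_n$ be the optimal expected revenue from one unit and $n$ periods, so that $v_0=0$ and $v_{n+1}=v_n+\rho(v_n)$. If $\pi=0$ then $K(\pi)=0$, and if $\rho(\pi)=0$ then offering nothing shows that $K(\pi)=0$. The remaining case is as follows.

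**Proposition 2.** *Suppose there is one resource, $\pi>0$ and $\rho(\pi)>0$. Let $n$ be the first index with $v_n\ge\pi$. Then $K^{AF}(\pi)=\pi+n\rho(\pi)-v_n$.*

*Proof*

The index exists because $v_{s+1}-v_s\ge\rho(\pi)$ while $v_s<\pi$. Start with $c_n=1$ and take expectations under an optimal single-unit policy. This gives an $n$-period plan of cost $\pi+n\rho(\pi)-v_n$. Earlier periods can be added at no cost, because their capacity is at least 1.

For the reverse inequality, set $D_s=\pi-v_{s-1}$ for $s=1,\dots,n$ in (5). Every nonempty set opens the resource, so $g(\gamma_s,D_s)=\rho(\pi)-(\rho(v_{s-1})-\gamma_s)^+$. This equals $\rho(\pi)$ for $s<n$ and $\rho(\pi)-(v_n-\pi)$ for $s=n$. □

## 5 The fraction closed by weak affine relaxations

By Proposition 1, when $G^{AF}>0$ the fraction of the gap closed by $\mathcal P$ converges to $G^{\mathcal P}/G^{AF}$. We now bound this ratio for MNL segments with disjoint consideration sets.

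### 5.1 A compact formulation

Consider sales rates $x\ge0$ with

$$
x_0^l+\sum_{j\in\mathcal C_l}x_j=1,\qquad x_j\le w_jx_0^l\qquad\forall l,\ j\in\mathcal C_l,\tag{8}
$$

and write $X_i^l=\sum_{j\in\mathcal J_i\cap\mathcal C_l}x_j$. Let $\mathcal P^{mwAR}$ consist of the triples for which some such $x$ satisfies

$$
y=\sum_l\lambda_l\sum_{j\in\mathcal C_l}f_jx_j,\qquad a_i=\sum_l\lambda_lX_i^l\quad\forall i,\tag{9}
$$

$$
\frac{x_j}{w_j}+X_i^l\le o_i\le1\qquad\forall i,\ l,\ j\in\mathcal J_i\cap\mathcal C_l.\tag{10}
$$

We call this the *max-based weak affine relaxation* ($mwAR$).

It is a relaxation in the sense of §3.2. If $x$ is the vector of choice probabilities of a set $S$, the left side of (10) is at most 1, and it is zero when $i\notin\mathcal I_S$. So the polytope contains $z(S)$. Also, $a_i\le\max_lX_i^l\le o_i$. Finally, (8) and (9) describe $\mathcal Q$, as shown in [4] and again in Lemma 2 below.

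For a segment $l$ that uses resource $i$, let $\mu_i^l=\max_{j\in\mathcal J_i\cap\mathcal C_l}x_j/w_j$. The lower bounds in (10) say that $o_i\ge\max_l(\mu_i^l+X_i^l)$. With one segment, this is exactly $wAR$, as one sees by giving the variables $\rho_{i,t}$ of $dwAR$ in [8, §6.3] their largest feasible values. The same step applied to $dswAR$ in [8, §8.1] shows that $swAR$ requires only

$$
o_i\ge\frac{\sum_l\lambda_l(\mu_i^l+X_i^l)}{\sum_l\lambda_l},\tag{11}
$$

where the sums run over the segments that use $i$. Hence $V^{AF}\le V^{mwAR}\le V^{swAR}$.

### 5.2 The guarantee

Put

$$
\kappa=\begin{cases}p&\text{with one segment,}\\[2pt] \dfrac{p(1-\eta)}{1-p\eta}&\text{with several segments.}\end{cases}
$$

In both cases $p(1-\eta)\le\kappa\le1$. The proof has two steps. We first implement the sales rates by offer sets that need at most $1/\kappa$ times as much spare capacity. We then create that capacity by running the plan more slowly.

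**Lemma 2.** *For every $(y,a,o')\in\mathcal P^{mwAR}$ there is $(y,a,o)\in\mathcal P^{AF}$ with $\kappa(o-a)\le o'-a$.*

*Proof*

Let $x$ satisfy (8)–(10) for $(y,a,o')$. For $0\le u<x_0^l$, let $S^l(u)=\{j\in\mathcal C_l:x_j/w_j>u\}$. By (8), the function $1+w(S^l(u))$ integrates to 1 over $[0,x_0^l)$. Let $U_l$ be a random variable with this density. When $S^l(U_l)$ is offered, a segment-$l$ customer buys $j$ with probability $\int_0^{x_j/w_j}w_j\,du=x_j$.

Generate all the $U_l$ from one uniform random variable through their quantile functions, and offer $S=\bigcup_lS^l(U_l)$. Then $\mathbb E\,z(S)=(y,a,o)\in\mathcal P^{AF}$ for some $o$.

Segment $l$ opens resource $i$ exactly when $U_l<\mu_i^l$. This event has probability

$$
\int_0^{\mu_i^l}\big(1+w(S^l(u))\big)\,du\le X_i^l+\mu_i^l\big(1+w(\mathcal C_l\setminus\mathcal J_i)\big)\le X_i^l+\mu_i^l/p .
$$

For fixed $i$ these events are nested across segments. Therefore $o_i\le\max_l(X_i^l+\mu_i^l/p)$.

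With one segment, dropping the index $l$, we get $o_i-a_i\le\mu_i/p+(1-\lambda)X_i\le(o_i'-a_i)/p$.

With several segments, we have $o_i\le o_i'/p$. The inequalities $X_i^l\le w(\mathcal C_l\cap\mathcal J_i)\mu_i^l$ and $X_i^l+\mu_i^l\le o_i'$ give $a_i\le\eta o_i'$. Hence $o_i'\le(o_i'-a_i)/(1-\eta)$, and

$$
o_i-a_i\le(o_i'-a_i)+\frac{1-p}{p}\,o_i'\le\Big(1+\frac{1-p}{p(1-\eta)}\Big)(o_i'-a_i)=\frac{o_i'-a_i}{\kappa}.\qquad\square
$$

**Lemma 3.** *For all $n\ge1$ and $\pi\ge0$, we have $K_n^{mwAR}(\pi)\ge\kappa K_n^{AF}(\pi)$.*

*Proof*

Take an optimal $n$-period plan for $mwAR$, with capacities $c_0\le\dots\le c_n$. By Lemma 2 there are points $z_s\in\mathcal P^{AF}$ with the same revenues and consumptions and with $\kappa(o_s-a_s)\le c_{s-1}$. They have the same losses $\Delta$ as the original points.

For $u\in[0,n)$, put $z(u)=z_{\lfloor u\rfloor+1}$. Let $c(u)$ be the linear interpolation of $c_0,\dots,c_n$. Define

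$$
\tilde z_s=\frac1\kappa\int_{(s-1)\kappa}^{s\kappa}z(u)\,du\quad(s=1,\dots,n),\qquad\tilde c_s=\frac{c(s\kappa)}\kappa\quad(s=0,\dots,n).
$$

By convexity $\tilde z_s\in\mathcal P^{AF}$, and by construction $\tilde c_s=\tilde c_{s-1}+\tilde a_s$. With $v=(s-1)\kappa$,

$$
\kappa(\tilde o_s-\tilde a_s)\le\frac1\kappa\int_v^{v+\kappa}c_{\lfloor u\rfloor}\,du\le\int_v^{v+1}c_{\lfloor u\rfloor}\,du=c(v)=\kappa\tilde c_{s-1}.
$$

The second inequality holds because $c_{\lfloor u\rfloor}$ is nondecreasing and $\kappa\le1$. So $(\tilde c,\tilde z)$ is an $n$-period plan for $AF$. As $\Delta$ is affine and nonnegative, its cost is

$$
\frac1\kappa\Big(\pi\cdot c_0+\int_0^{n\kappa}\Delta(z(u))\,du\Big)\le\frac1\kappa K_n^{mwAR}(\pi).\qquad\square
$$

**Proposition 3.** *For stationary MNL segments with disjoint consideration sets, on any network,*

$$\kappa\,G^{AF}\le G^{mwAR}\le G^{AF}.$$

*Moreover, for all $1\le n\le\tau$,*

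$$V^{AF}\le V_n^{mwAR}\le V^{CDLP}-\kappa\,G^{AF}+M(1-\alpha)^n .$$

*Proof*

Let $n\to\infty$ in Lemma 3 and maximize over $\Pi^*$ to get $\kappa G^{AF}\le G^{mwAR}$. The inclusion $\mathcal P^{AF}\subseteq\mathcal P^{mwAR}$ gives $G^{mwAR}\le G^{AF}$. The second claim now follows from Proposition 1. □

The program for $V_n^{mwAR}$ consists of $n+1$ blocks of the form (8)–(10), linked by capacity constraints. Its number of variables and constraints does not depend on $\tau$.

With one segment, any bound between $V^{AF}$ and $V^{wAR}$ inherits the asymptotic guarantee $p$. This covers $wAR^+$ and the hierarchical bounds of [8, §7]. When $p=1$, Lemma 2 gives $V^{mwAR}=V^{AF}$ at every horizon, in agreement with the known result for independent demands [14, 16].

### 5.3 Two examples

The first example shows that the guarantee for $wAR$ cannot be improved.

**Example 1.** Fix $p\in(0,1)$ and let $\omega=1/p-1$. There is one segment, with $\lambda=1$. Products 1 and 2 use resource 1 and have weight $\omega/2$ each. Product 3 uses resource 2 and has weight $\omega$. The spill rate is $p$. For a large number $h$, put $\rho_0=3\omega h/2$ and

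$$f_1=1+\rho_0+h,\qquad f_2=1+\rho_0,\qquad f_3=\rho_0+h .$$

At $\pi=(1,0)$, direct substitution gives $\rho(\pi)=\rho_0$ and

$$\Delta(z(S))=\frac{h\,w(\{1,3\}\setminus S)}{1+w(S)}.$$

So $\Delta$ is zero on $\{1,3\}$ and on $\mathcal J$, and it is at least 1 on all other sets when $h$ is large. Choose $b_1$ strictly between $a_1(\{1,3\})$ and $a_1(\mathcal J)=\omega/(1+2\omega)$, and let $b_2=1$. Complementary slackness gives $\Pi^*=\{(1,0)\}$.

Taking $n=1$ and $\gamma_1=\pi$ in (5) yields

$$G^{AF}\ge\min_S\{\Delta(z(S))+o_1(S)-a_1(S)\}=\frac{1+\omega}{1+2\omega}.$$

In $wAR$, the sales rates of $\mathcal J$ allow $o_1-a_1=1/(1+2\omega)$. Repeating this point with $c_0=(1/(1+2\omega),1)$ gives $G^{wAR}\le1/(1+2\omega)$. Together with Proposition 3, this proves $G^{wAR}=p\,G^{AF}>0$.

The second example shows why the average in (11) has to be replaced.

**Example 2.** There is one resource, so $p=1$. There are three segments, each with one product of weight 1. The fares are $2$, $1$ and $1/2$, and the arrival probabilities are $2\nu$, $2\nu$ and $1-4\nu$, for small $\nu>0$. With $b=3\nu/2$, we have $\Pi^*=\{1\}$ and $\rho(1)=\nu$.

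The map $v\mapsto v+\rho(v)$ is nondecreasing, and $\rho(v)\le2\nu$ for $v\ge1/2$. So the index $n$ of Proposition 2 satisfies $n\ge1/(4\nu)$ and $v_n\le1+\nu$. It follows that $G^{AF}\ge1/4-\nu$.

Under (11), offering the first two products allows $o=4\nu$, with $a=2\nu$ and $\Delta=0$. Hence $G^{swAR}\le2\nu$. The fraction closed by $swAR$ tends to zero with $\nu$, while $mwAR$ closes the whole gap.

## 6 Intractability of closing a larger fraction

Example 1 concerns one formulation. We now show that, with many segments, the spill rate limits every tractable bound between $AF$ and $CDLP$.

### 6.1 Preliminaries

A *unique game* consists of a biregular bipartite graph with sides $U$ and $V$, a label set $[R]$, and a permutation $\psi$ of $[R]$ on each edge. A labeling $\ell$ satisfies an edge $(u,v)$ if $\ell(u)=\psi(\ell(v))$. The Unique Games Conjecture [6, 7] states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish two cases. In the first, some labeling satisfies a fraction $1-\zeta$ of the edges. In the second, no labeling satisfies more than a fraction $\zeta$. A proof has been announced in [12]; we keep the conjecture as an explicit hypothesis.

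For $x\in\mathbb Z_k^R$ and a sequence $F$ of coordinates, let $C(x,F)$ be the set of points that agree with $x$ outside $F$. We use two facts about the degree-$d$ influences of functions $f:\mathbb Z_k^R\to\{0,1\}$. First, these influences sum to at most $d$. Second, we use the following form of a theorem of Mossel, O'Donnell, and Oleszkiewicz [11], stated as Theorem 4.1 in the arXiv version of [13].

> For every $k$ and $\beta>0$ there are $\vartheta>0$ and integers $t,d$ with this property. Let $f_1,\dots,f_t:\mathbb Z_k^R\to\{0,1\}$ have means at least $\beta$, and suppose that no coordinate has degree-$d$ influence above $\vartheta$ on two of them. Then, for independent uniform $x\in\mathbb Z_k^R$ and $F\in[R]^{\beta R}$, the probability that all of them vanish on $C(x,F)$ is at most $\beta$.

A *$k$-system* on a set $\mathcal I$ of size $m$ is a list $\mathcal G$ of groups. Group $l$ consists of $k$ subsets $B_{l,h}\subseteq\mathcal I$, $h\in\mathbb Z_k$, of a common size $d_l\ge1$. We require that choosing a group, one of its subsets and an element of that subset, each uniformly, gives a uniform element of $\mathcal I$.

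**Lemma 4.** *Assume the Unique Games Conjecture. For every $k\ge2$ and $\xi\in(0,1/4)$, it is NP-hard to distinguish the following cases for a $k$-system.*

*(Yes) There is a partition of $\mathcal I$ into $k$ parts for which at least a fraction $1-\xi$ of the groups are good, meaning that each part contains exactly one of the group's subsets.*

*(No) For every $A\subseteq\mathcal I$, the fraction of groups with a subset contained in $A$ is at most $|A|/m+\xi$.*

*Proof*

Take a small $\beta$ with $1/\beta$ an integer. Let $\vartheta,t,d$ be as above, and put $T=t/\beta$. We may assume that $\beta R$ is an integer, since replacing the label set by several disjoint copies preserves the value of a game.

Let $\mathcal I=[T]\times V\times\mathbb Z_k^R$. A group is specified by a vertex $u\in U$, a sequence of $T$ edges $(u,v_s)$ with permutations $\psi_s$, a point $x\in\mathbb Z_k^R$, and a sequence $F\in[R]^{\beta R}$. Its subsets are

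$$B_h=\{(s,v_s,x'\circ\psi_s):\ s\in[T],\ x'\in C(x+h\mathbf 1,F)\}.$$

They have equal size. Biregularity and the uniformity of $x$ give the required uniformity on $\mathcal I$. The construction has polynomial size.

Suppose a labeling $\ell$ satisfies a fraction $1-\zeta$ of the edges. Put each element $(s,v,x'')$ in the part indexed by $x''_{\ell(v)}$. If all $T$ edges of a group are satisfied and $\ell(u)\notin F$, then $B_h$ lies in part $x_{\ell(u)}+h$, and the group is good. This fails with probability at most $T\zeta+\beta$.

Suppose instead that no labeling satisfies more than a fraction $\zeta$, and fix $A$. Let $f_{s,v}(x)=\mathbb 1_{[(s,v,x)\notin A]}$, and call $(s,v)$ *full* if $f_{s,v}$ has mean below $\beta$. The fraction of full pairs is at most $|A|/(m(1-\beta))$. By Markov's inequality, a random group has more than $T-t$ full pairs $(s,v_s)$ with probability at most $|A|/(m(1-\beta)^2)$.

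Let $L(v)$ be the set of coordinates with degree-$d$ influence above $\vartheta$ on some $f_{s,v}$. Its size is at most $\Lambda=Td/\vartheta$. For $s\ne s'$, let $q$ be the probability that $\psi_s(L(v_s))$ meets $\psi_{s'}(L(v_{s'}))$. Label each $v$ by a random element of $L(v)$. Label each $u$ by choosing a random edge $(u,v')$ and applying its permutation to an independent random element of $L(v')$. Use arbitrary labels where a list is empty. This labeling satisfies an expected fraction at least $q/\Lambda^2$ of the edges, so $q\le\Lambda^2\zeta$. Hence the $T$ sets $\psi_s(L(v_s))$ are pairwise disjoint except with probability $T^2\Lambda^2\zeta$.

The two exceptional events depend only on the edges of the group. Outside them, some $t$ of the functions $x'\mapsto f_{s,v_s}(x'\circ\psi_s)$ satisfy the hypotheses of the quoted theorem. Each event $B_h\subseteq A$ then has probability at most $\beta$ over $x$ and $F$. So the fraction of groups with a subset in $A$ is at most

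$$\frac{|A|}{m(1-\beta)^2}+T^2\Lambda^2\zeta+k\beta .$$

Choosing first $\beta$ and then $\zeta$ small enough proves the lemma. □

### 6.2 The threshold

The reduction makes fares only slightly higher than the bid prices. The cost of a plan is then governed by the exponential rate at which it can sell off the last fraction of a unit. A good partition raises this rate by a factor close to the reciprocal of the spill rate.

**Proposition 4.** *Assume the Unique Games Conjecture and P $\ne$ NP. Fix a rational $\bar p\in(0,1)$ and $\epsilon>0$. Consider stationary instances with MNL segments and disjoint consideration sets, spill rate at least $\bar p$, total arrival probability at most $\epsilon$, integer capacities, and $\tau$ written in unary. No polynomial-time algorithm does either of the following on all such instances:*

*(a) return a number $\hat V$ with $V^{AF}\le\hat V\le V^{CDLP}-(\bar p+\epsilon)(V^{CDLP}-V^{AF})$;*

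*(b) return a linear description, possibly with auxiliary variables, of a relaxation $\mathcal P$ with $G^{\mathcal P}\ge(\bar p+\epsilon)G^{AF}$.*

On these instances, Proposition 3 gives $G^{mwAR}\ge\bar p(1-\epsilon)G^{AF}$.

*Proof*

Let $W=1/\bar p-1$ and $\phi=W/(1+W)$, so that $\phi/W=\bar p$. Take a small rational $\delta>0$, and put $\xi=\delta^2$ and $k=\lceil\ln(1/\delta)\rceil$. Given a $k$-system on $m$ elements, put $\nu=\delta/m$ and $\Gamma=m\delta\ln(1/\delta)$. Below, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly over all systems.

**(i) The instance.** The resources are the elements of $\mathcal I$, and $b_i=\nu(\phi+\xi/2)$ for all $i$. There are two kinds of segment.

- Each group $l$ has a segment with arrival probability $\nu m/(|\mathcal G|d_l)$ and $k$ products. Product $h$ uses the resources in $B_{l,h}$, and has weight $W/k$ and fare $(1+\delta)d_l$.
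- Each resource $i$ has a local segment with arrival probability $2\nu\xi$. Its one product uses only $i$, and has weight 1 and fare 1.

The spill rate is at least $\bar p$. The total arrival probability is at most $3\delta$, which is at most $\epsilon$ for small $\delta$.

For an offer set $S$, let $P(S)\le\phi$ be the average over groups of the probability that an arriving customer of that group buys. Group products consume $\nu mP(S)$ units in total. At $\pi=\mathbf 1$ they earn a margin of $\delta$ per unit, and local products earn no margin. Thus

$$
\rho(\mathbf 1)=\delta\nu m\phi,\qquad\Delta(z(S))=\delta\nu m\,(\phi-P(S)).\tag{12}
$$

Let $z^{\rm all}$ be the triple of the set of all group products. It has $\Delta=0$, and by uniformity it consumes $\nu\phi$ of each resource. Adding the local products half of the time consumes exactly $b$, still with $\Delta=0$. So $\mathbf 1\in\Pi^*$ and $y^*=(1+\delta)\nu m\phi+\nu m\xi/2$.

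For any $\pi\ge0$, consider the set of all group products together with the local products that have $\pi_i<1$. It shows that

$$\sigma(\pi)\ge\frac{\nu\xi}2\sum_i\big(\pi_i-1+2(1-\pi_i)^+\big)=\frac{\nu\xi}2\,|\pi-\mathbf 1| .$$

Hence $\Pi^*=\{\mathbf 1\}$, $M=m$ and $G^{AF}=K^{AF}(\mathbf 1)$, and we may take $H=2/(\nu\xi)$.

**(ii) In the No case, $G^{AF}\ge(1-o(1))\Gamma$.** Applying the No condition to $A=\mathcal I_S$ gives $P(S)\le\phi\,(|o(S)|/m+\xi)$. Local products consume at most $\nu\xi|o(S)|$ units. Put $\theta=\nu(\phi+\xi)$. Every $z(S)$, and by linearity every point of $\mathcal P^{AF}$, then satisfies

$$
\frac{|a|}m\le\theta\Big(\frac{|o|}m+\xi\Big),\qquad\Delta(z)\ge\delta\nu m\phi\Big(1-\frac{|o|}m-\xi\Big).
$$

Take any plan with $n\ge\ln(1/\xi)/\theta$ periods, and let $q_s=|c_s|/m+\xi$. Since $o_s\le c_s$, the first inequality gives $q_s-q_{s-1}\le\theta q_s$, so $q_s\le q_0(1-\theta)^{-s}$. By the second inequality, the cost of the plan divided by $m$ is at least

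$$q_0-\xi+\delta\nu\phi\sum_{s=1}^n(1-q_s)^+ .$$

If $q_0<1$, let $N=\lfloor(1-\theta)\ln(1/q_0)/\theta\rfloor$, which is at most $n$ because $q_0\ge\xi$. From $-\ln(1-\theta)\le\theta/(1-\theta)$ we get $q_0(1-\theta)^{-N}\le1$. Summing a geometric series gives $\sum_{s=1}^Nq_s\le1/\theta$. Hence

$$\sum_{s=1}^n(1-q_s)^+\ge N-\frac1\theta\ge\frac{(1-\theta)\ln(1/q_0)-2}{\theta}.$$

The final bound also holds when $q_0\ge1$, since it is then negative.

Let $B=\delta\phi(1-\theta)/(\phi+\xi)=(1-o(1))\delta$. The function $q\mapsto q+B\ln(1/q)$ is minimized at $q=B$. So the cost divided by $m$ is at least

$$q_0+B\ln(1/q_0)-3\delta\ \ge\ B\ln(1/B)-3\delta\ =\ (1-o(1))\,\delta\ln(1/\delta).$$

**(iii) In the Yes case, $G^{AF}\le(\bar p+o(1))\Gamma$.** Choose one of the $k$ parts uniformly, and offer from each good group the product contained in that part. Let $z^{\rm part}\in\mathcal P^{AF}$ be the expected triple. Then

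$$o_i^{\rm part}\le\frac1k,\qquad a_i^{\rm part}=\frac{\nu W}{k+W}\,\chi_i .$$

Here $\chi_i$ is the conditional probability that the group is good, given that the sampling experiment of §6.1 returns $i$. The $\chi_i$ average at least $1-\delta^2$. So at most $\delta m$ resources have $\chi_i<1-\delta$. Call these resources exceptional.

Set $c_{0,i}=1$ on exceptional resources and $c_{0,i}=\delta$ on the others. Put $q_0=\delta$ and $\theta_1=(1-\delta)\nu Wk/(k+W)$. Build the plan backward from the last period in three phases:

1. While $q_{s-1}<1/k$, use $z_s=kq_{s-1}z^{\rm part}$ and set $q_s=(1+\theta_1)q_{s-1}$.
2. While $1/k\le q_{s-1}<1$, use $z_s=q_{s-1}z^{\rm all}$ and set $q_s=(1+\nu\phi)q_{s-1}$.
3. Once $q_{s-1}\ge1$, use $z_s=z^{\rm all}$ and set $q_s=q_{s-1}$.

These points lie in $\mathcal P^{AF}$, because that polytope contains $z(\emptyset)=0$. By induction, $c_{s,i}\ge q_s$ on every resource that is not exceptional. Since $o_s\le\min(1,q_{s-1})\mathbf 1$, condition (3) holds.

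By (12), each period of the first two phases loses at most $\delta\nu m\phi$, and the third phase loses nothing. For a plan of any length, the cost divided by $m$ is therefore at most

$$
2\delta+\delta\nu\phi\Big(2+\frac{\ln(1/\delta)}{\ln(1+\theta_1)}+\frac{\ln k}{\ln(1+\nu\phi)}\Big)=\Big(\frac\phi W+o(1)\Big)\delta\ln(1/\delta).
$$

**(iv) A finite horizon.** Let $n=\lceil\ln(1/\delta)/\alpha\rceil$. Choose the smallest $\tau\ge(n+2)H+1/\alpha$ for which $\tau b$ is integral. For fixed $\delta$, we have $\tau=O(m^2)$. By Proposition 1, every relaxation satisfies

$$\big|V^{CDLP}-V^{\mathcal P}-G^{\mathcal P}\big|\le\delta m=o(1)\,\Gamma .$$

Suppose there is an algorithm as in (a), or one as in (b), in which case we compute $\hat V=V^{\mathcal P}$ by linear programming. Then $\tau y^*-\hat V$ is at least $(\bar p+\epsilon-o(1))\Gamma$ in the No case and at most $(\bar p+o(1))\Gamma$ in the Yes case. For a small enough fixed $\delta$, this distinguishes the cases of Lemma 4 in polynomial time. □

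The reduction uses many segments. Its products use a number of resources that is bounded in terms of $\bar p$ and $\epsilon$, but large. It does not exclude better guarantees for one segment or for two-leg itineraries, and it does not address bounds that may fall below $V^{AF}$.

## 7 Contribution

With stationary demand and large capacities, the improvement of the affine relaxation over $CDLP$ is an end-of-horizon effect. It converges exponentially fast to a constant determined by the demand model and the static bid prices. For MNL segments with disjoint consideration sets, a compact linear program of horizon-independent size recovers a guaranteed fraction of this constant, up to any fixed additive error. The fraction is the spill rate $p$ for one segment and at least $p(1-\eta)$ for many. Assuming the Unique Games Conjecture and P $\ne$ NP, the multi-segment guarantee is the best possible for tractable bounds between $AF$ and $CDLP$ as the periods become fine.
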